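# Comparing Hierarchical and Overlapping Clusterings Without Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clustering error (CE) compares two clusterings through an optimal matching of their clusters. We ask when this matching can be replaced by labels that each clustering receives on its own, so that CE becomes approximately an $\ell_1$ distance. The answer is governed by the *width* $w$, the largest number of pairwise non-nested clusters that share an element. We prove that the optimal distortion lies between two fixed powers of $w$, whatever the number of elements, the number of clusters, and the depth of nesting. For hierarchies it is at most 6. The lower bound also shows that the earth mover's distance between measures with $w$ weighted atoms requires distortion polynomial in $w$, even in the plane. Earlier lower bounds were logarithmic in the number of atoms.

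**Keywords:** Clustering error, Hierarchical clustering, Subspace clustering, Metric embedding, Earth mover's distance

## 1 Introduction

### 1.1 Hierarchical and Overlapping Clusterings

Many clustering algorithms return something other than a partition. Some elements may be left out, and others may lie in several clusters. We take a *cluster* to be a nonempty subset of a finite ground set $V$, and a *clustering* to be a nonempty finite multiset of clusters. For axis-aligned subspace clusterings, $V$ is the set of entries of the data matrix.

Clusters can overlap by being nested or by crossing. The *width* of a clustering is the largest number of its clusters that have a common element and none of which contains another. The clusterings of width 1 are the *hierarchies*, in which any two clusters are nested or disjoint. They include partitions, partial clusterings, disjoint subspace clusterings, and dendrograms. A union of $w$ dendrograms has width at most $w$, although one element may lie in arbitrarily many of its clusters.

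### 1.2 Comparing Clusterings by Matching

Patrikainen and Meilă [21] extended CE to partial, overlapping, and subspace clusterings, and found that it had the best properties of the four distances they examined. They left its behavior on hierarchies for further study. Its unnormalized form is known in phylogenetics as the matching cluster distance [4].

CE is a normalized earth mover's distance (EMD) between multisets of sets. Embeddings of EMD into $\ell_1$ go back to Charikar [7] and to Indyk and Thaper [13]. For $n$ clusters on $m$ elements, the randomized embedding of Andoni, Indyk, and Krauthgamer [1] loses a factor $O(\log n\log m)$. Data-dependent methods reduce this to $\tilde O(\log n)$ for two-pass streaming [8] and for nearest neighbor search [14]. For $n$ equally weighted points in the plane there is a randomized embedding with loss $O(\log n)$ [2]. All these bounds grow with the number of clusters or points.

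Lower bounds are known for cubes [15], grids [19, 10, 11], and diamond graphs [3]. To our knowledge, none is more than logarithmic in the number of atoms of the measures compared.

### 1.3 Applications of Embedding Clusterings

Stability-based validation, consensus clustering, and meta-clustering all involve many clusterings at once. CE needs a separate matching for each pair, and these matchings need not be consistent with one another. Common labels align all the clusterings simultaneously. They also yield a locality-sensitive hash, which supports nearest neighbor search [12] and approximates an average pairwise CE by counting collisions.

### 1.4 Contributions of the Article

Let $D(w)$ be the optimal $\ell_1$ distortion of CE on clusterings of width at most $w$, taken over all ground sets. Our main result is

$$\frac{w^{1/3}}{28}\;\le\; D(w)\;\le\; C\,w^5\log^3(2w),\qquad D(1)\le 6, \tag{1}$$

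where $C$ is an absolute constant. Thus no amount of nesting makes the distortion unbounded, but the dependence on width is polynomial rather than logarithmic. The upper bound comes from an explicit labeling rule. The lower bound holds against every metric of negative type. Its proof also gives polynomial lower bounds for EMD between weighted point sets.

### 1.5 Structure of the Article

Section 2 relates labels to CE. Sections 3 and 4 treat hierarchies and clusterings of general width, and Section 5 treats weighted point sets. Section 6 concludes. The proofs are in the appendices.

## 2 Comparing Clusterings by Labels

For $x,y\subseteq V$ write $\|x-y\|=|x\triangle y|$. The *matching distance* $M(\mathcal S,\mathcal S')$ is the minimum of $\sum\|x-y\|$ over all one-to-one pairings of the clusters, after both clusterings are padded with empty sets. Since $\|x-y\|\le|x|+|y|$, every padding to a common cardinality gives the same value.

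Let $n_v$ and $n'_v$ count the clusters of $\mathcal S$ and $\mathcal S'$ that contain $v$. Let $D_{max}$ be the largest total intersection size of a pairing. As in [21], put

$$|U|=\sum_v\max(n_v,n'_v),\qquad \mathrm{CE}=\frac{|U|-D_{max}}{|U|}.$$

With $s=\sum_v(n_v+n'_v)$ and $B=\sum_v|n_v-n'_v|$, we have $M=s-2D_{max}$ and $|U|=(s+B)/2$. Hence $\mathrm{CE}=(M+B)/(s+B)$. Since $0\le B\le M\le s$,

$$\frac Ms\le \mathrm{CE}\le\frac{2M}{s+M}\le \frac{2M}{s}. \tag{2}$$

**Distortion.** The *$\ell_1$ distortion* of a distance $\delta$ on a class is the infimum of those $D$ for which every finite subclass carries an $\ell_1$ metric $d$ with $\delta\le d\le D\delta$.

**Negative type.** A metric $d$ has *negative type* if $\sum_{i,j}c_ic_jd(p_i,p_j)\le0$ whenever $\sum_ic_i=0$. Every $\ell_1$ metric has negative type.

**Labeling rule.** A *labeling rule* gives distinct labels to the clusters of a clustering. It sees only that clustering and a shared source of randomness. We allow it to know $V$, $w$, and a bound $n$ on the number of clusters. Put

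$$Y(\mathcal S,\mathcal S')=\sum_{\lambda}\|x_\lambda-x'_\lambda\|,$$

where $x_\lambda$ and $x'_\lambda$ are the clusters labeled $\lambda$, or $\emptyset$ if the label is unused. Always $Y\ge M$. The rule has *stretch* $L$ on a class if $\mathbb EY\le LM$ for every pair in the class.

**Proposition 1.** *A labeling rule of stretch $L$ gives a random hash function $g$ with*
$$\mathrm{CE}(\mathcal S,\mathcal S')\le\Pr[g(\mathcal S)\ne g(\mathcal S')]\le 2L\cdot\mathrm{CE}(\mathcal S,\mathcal S').$$
*In particular, the $\ell_1$ distortion of CE on the class is at most $2L$.*

## 3 Comparing Hierarchical Clusterings

Order $V$ uniformly at random and put each cluster in the *bucket* named by its first element, as in MinHash [6]. In a hierarchy, each bucket is a chain under inclusion. Label each cluster by its bucket and by its rank there in order of decreasing size.

**Theorem 1.** *This rule has stretch 3 on hierarchies.*

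The same buckets are the first step for general width. A bucket has no antichain of more than $w$ sets, so it is a union of $w$ chains by Dilworth's theorem [9]. What remains is to sort such a family in a stable way.

## 4 Comparing Clusterings of Bounded Width

### 4.1 Two Orders That Fail

Sorting by size is unstable, because two distant clusters of nearly equal size can exchange places.

Sorting lexicographically, by a random order of $V$, is unstable on deep chains. Consider the chain $\{1\}\subset\dots\subset\{1,\dots,d\}$, and change one further set from $\emptyset$ to $\{d+1\}$. It passes the $t$th member of the chain with probability $1/(t+1)$. A change of one element thus changes the sorted list by $\Omega(\log d)$ in expectation.

Our rule sorts by size at every scale. It also separates sets by randomly sampled elements, but only at scales where they are much farther apart than their sizes explain. A given set encounters only $O(w)$ such scales. Sampling coordinates at many scales follows [1], and data-dependent average distances within a cell appear in [8].

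### 4.2 The Sorting Rule

Fix

$$W=2w+1,\qquad q=\lceil\ln 2W\rceil,\qquad K=64,\qquad R_j=K^j,$$

and choose $J$ with $R_{J-1}>|V|$.

**Windows.** Choose $u$ uniformly from $\{0,\dots,R_{J-1}-1\}$. The *level-$j$ grid* is $-u+R_j\mathbb Z$. A *level-$j$ window* is an interval $[a,a+R_j)$ with $a$ in this grid. A *$j$-group* is a multiset of subsets of $V$ that has diameter at most $16KR_j$ and whose sizes lie in one level-$j$ window. Every multiset of subsets is a $J$-group.

**Symbols at scale $R$.** Let $V_0=\emptyset$. Let $V_1,V_2,\dots$ be independent samples, each containing every element of $V$ independently with probability $1-e^{-q/R}$. Let $\beta_0,\beta_1,\dots$ be independent and uniform on $[4R,8R]$.

For a member $x$ of a multiset $G$, its *cell in round $r$* consists of the members $y$ with $y\cap V_r=x\cap V_r$. Let $a_r(x)$ be the average of $\min(\|x-y\|,20R)$ over this cell, counted with multiplicity. The *symbol* of $x$ is $(r,x\cap V_r)$, where $r$ is the first round in which the *test* $a_r(x)\le\beta_r$ succeeds.

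**Sorting.** The map $\Phi_0$ lists a $0$-group in a fixed total order of the subsets of $V$. For $j\ge1$, the map $\Phi_j$ lists a $j$-group $G$ as follows.

1. Compute the symbols of $G$ at scale $R_j$.
2. Split $G$ into *children* according to the pair (symbol, level-$(j-1)$ window).
3. Arrange the children by symbol, in a fixed order, and within one symbol by increasing window.
4. Apply $\Phi_{j-1}$ to each child and concatenate the results.

The children are $(j-1)$-groups by Proposition 3 in Appendix 2. The samples and thresholds are independent across levels and shared by all inputs.

Finally, pad each bucket with empty sets to cardinality $n$ and sort it by $\Phi_J$. Label each cluster by its bucket and its position.

**Theorem 2.** *This rule has stretch $O(w^5\log^3(2w))$ on clusterings of width at most $w$. The implied constant is absolute.*

### 4.3 A Lower Bound

**Theorem 3.** *Suppose that every finite family of clusterings of width at most $w$ carries a metric $d$ of negative type with $\mathrm{CE}\le d\le D\cdot\mathrm{CE}$. Then $D\ge w^{1/3}/28$. This holds even if the hypothesis is restricted to unions of at most $w$ chains with no repeated cluster.*

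Theorems 1–3 and Proposition 1 together give (1).

## 5 Comparing Weighted Point Sets

A clustering is often summarized by its *signature*, the list of its cluster centers with their weights. Signatures are the objects for which EMD was introduced in image retrieval [22].

For a metric space $X$, let $\mathcal P_w(X)$ be the set of probability measures on $X$ with at most $w$ atoms. For a finitely supported signed measure $\sigma$ of total mass zero, let $\|\sigma\|_T$ be the supremum of $\int\varphi\,d\sigma$ over 1-Lipschitz functions $\varphi$. Then $\mathrm{EMD}(\mu,\nu)=\|\mu-\nu\|_T$.

**Theorem 4.** *The $\ell_1$ distortion of EMD is at least $w^{1/3}/14$ on $\mathcal P_w(L_1)$, and is $\Omega(w^{1/6})$ on $\mathcal P_w(\mathbb R^2)$. Both bounds hold against all metrics of negative type. In both cases the distortion is at most $4w+1$.*

The proof follows a single movement of mass. Suppose that the embedding stretches the move from $a$ to $b$ by a factor $\Lambda$. We place light atoms along many parallel routes from $a$ to $b$, and find among them a move that is stretched by $\Lambda+1/10$. Only this move is refined in the next step. Consequently the number of atoms grows additively from step to step, and not multiplicatively.

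Reducing an EMD embedding to a linear map follows Naor and Schechtman [19]. Recursive parallel routes appear in [17], and for transport norms in [3, 10]. Following one branch of a recursive graph is familiar from lower bounds for online embeddings [20]. The new point is that unequal weights impose such a one-branch constraint on an ordinary embedding.

| Class | Distance | Lower bound | Upper bound |
|---|---|---|---|
| Hierarchies | CE | 1 | 6 |
| Width $w$ | CE | $w^{1/3}/28$ | $O(w^5\log^3 2w)$ |
| $w$ weighted atoms in $L_1$ | EMD | $w^{1/3}/14$ | $4w+1$ |
| $w$ weighted atoms in $\mathbb R^2$ | EMD | $\Omega(w^{1/6})$ | $4w+1$ |

Table 1: The bounds on $\ell_1$ distortion proved in this article.

## 6 Conclusion

We have shown that CE is an $\ell_1$ distance up to a factor that depends only on the width, and that this factor grows polynomially. For hierarchies, a simple labeling replaces the optimal matching at a constant loss.

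The exponents in (1) do not match, and finding the true exponent remains open. The lower bound uses very deep chains, so it does not contradict the bounds of [1], which are polylogarithmic in the size of the input. We have treated clusters that are sets. Arbitrarily oriented subspace clusters would need a separate analysis.

## Appendix 1: Proofs for Sections 2 and 3

*Proof.* (Proposition 1) Represent $\mathcal S$ by the set $\{(\lambda,v):v\in x_\lambda\}$. Let $g(\mathcal S)$ be its first element in an independent uniform order of all possible pairs. Two such sets have symmetric difference $Y$ and union $(s+Y)/2$. Given the labels, the hashes therefore differ with probability $2Y/(s+Y)$.

By (2) and $Y\ge M$, this probability is at least CE. Its expectation is at most $2LM/s\le2L\cdot\mathrm{CE}$. On a finite family, $\Pr[g(\mathcal S)\ne g(\mathcal S')]$ is an average of $\ell_1$ pseudometrics, so it is one too. □

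Write $\mathcal S_v$ for the bucket named by $v$.

**Proposition 2.** *For all clusterings, $\mathbb E\sum_vM(\mathcal S_v,\mathcal S'_v)\le3M(\mathcal S,\mathcal S')$.*

*Proof.* (Proposition 2) Take an optimal pairing. Keep a pair $(x,y)$ if both sets fall in one bucket or if one of them is empty. Otherwise pair each set with $\emptyset$. The latter happens with probability at most $\|x-y\|/|x\cup y|$ and costs at most $2|x\cup y|$. The expected cost of the pair is thus at most $3\|x-y\|$. □

*Proof.* (Theorem 1) In a chain listed by decreasing size, an element that lies in $c$ of the sets lies in exactly the first $c$. Two chains compared rank by rank are therefore at distance $B$, and $B\le M$. Apply this in each bucket and use Proposition 2. □

## Appendix 2: Proof for Theorem 2

We first prove some preliminary results. All implied constants are absolute, and powers of $K=64$ are absorbed in them.

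Write a maximal chain as $\emptyset=\gamma(0)\subset\dots\subset\gamma(|V|)=V$, and extend it to all integers by keeping it constant at both ends. Then $\|\gamma(h)-\gamma(h')\|\le|h-h'|$. Throughout, $\Gamma$ is a fixed family of $W$ maximal chains, and every set being sorted lies on one of them. The rule itself does not know $\Gamma$.

For lists of sets of equal length, put $\|\mathbf a-\mathbf a'\|=\sum_t\|a_t-a'_t\|$. The *variation* of a list is $\operatorname{var}\mathbf a=\sum_t\|a_t-a_{t+1}\|$. Deleting entries does not increase it. Juxtaposition denotes concatenation, and $G+x$ is the multiset $G$ with one more copy of $x$.

### A2.1 Stability of the Symbols

**Proposition 3.** *Fix a window of $R$ consecutive integers, and consider multisets with sizes in this window and their symbols at scale $R$. There is a random variable $Z$, depending only on $\Gamma$, the window, and the samples, that bounds the number of symbols in use and for which the following hold.*

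*(a) Members with equal symbols are within distance $16R$. If the diameter is at most $4R$, all members have the symbol $(0,\emptyset)$.*

*(b) Two members at distance $\delta$ have different symbols with probability $O(q\delta/R)$.*

*(c) Let $k$ count the members of $G$ whose symbols in $G$ and in $G+x$ differ. Then $\mathbb Ek\le15$ and $\mathbb E[(k+1)Z]=O(Wq)$.*

*(d) Let $x'=x\cup\{i\}$. Let $k$ count the members whose symbols in $G+x$ and in $G+x'$ differ, with $x$ and $x'$ regarded as the same member. Then $\mathbb Ek=O(q/R)$ and $\mathbb E[kZ]=O(Wq^2/R)$.*

*Proof.* (Proposition 3) Let $U_\gamma$ be the set of elements on which $\gamma$ varies within the window, so that $|U_\gamma|<R$. Call a round $r\ge1$ *good* if any two sets on $\Gamma$ that have sizes in the window and agree on $V_r$ are within distance $4R$.

Suppose that two such sets, $x$ on $\gamma$ and $y$ on $\gamma'$, are at distance more than $4R$. Then $(x\triangle y)\setminus(U_\gamma\cup U_{\gamma'})$ has more than $2R$ elements. Each of them distinguishes all of $\gamma$ from all of $\gamma'$ within the window. So a round fails to be good with probability at most $W^2e^{-2q}\le1/2$.

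Let $\tau$ be the first good round. Every test succeeds in a good round, so all symbols are assigned by round $\tau$. Also $\mathbb E(\tau+1)\le3$.

Put $N_0=1$, and $N_r=\sum_\gamma(1+|U_\gamma\cap V_r|)$ for $r\ge1$. There are at most $N_r$ cells in round $r$, so we may take $Z=\sum_{r=0}^\tau N_r$. Let $A_r$ be either the sure event or the event $\{i\in V_r\}$, which has probability at most $q/R$. For all $r,t\ge0$,

$$\mathbb E\big[1_{A_r}\,N_t\,1_{\{\tau\ge\max(r,t)\}}\big]\le\Pr[A_r]\;W(q+2)\;2^{\,2-\max(r,t)}. \tag{3}$$

Indeed, $\mathbb E[1_{A_r}N_t]\le\Pr[A_r]\,W(q+2)$, and $\tau\ge\max(r,t)$ forces at least $\max(r,t)-2$ specified rounds other than $r$ and $t$ to fail. The factors $2^{2-\max(r,t)}$ are summable over $r$ and $t$.

(a) The truncated distance is a metric. So if $x$ and $y$ share a symbol from round $r$, then
$$\min(\|x-y\|,20R)\le a_r(x)+a_r(y)\le16R.$$
If the diameter is at most $4R$, every test succeeds in round 0.

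(b) In some round $r\le\tau$, either the two members lie in different cells, or they share a cell and $\beta_r$ separates their averages. These averages differ by at most $\delta$. For a given $r$, the two possibilities have total probability at most $q\delta/R+\delta/(4R)$, independently of the event $\tau\ge r$. Sum over $r$.

(c) Condition on the samples. In round $r$, only the members in the cell of $x$ are affected. If $G$ has $c$ such members, each of their averages changes by at most $20R/(c+1)$. Since $\beta_r$ has density $1/(4R)$, at most 5 tests change their outcome in expectation. Hence the conditional expectation of $k$ is at most $5(\tau+1)$. Both claims follow, the second by (3).

(d) Condition on the samples again. If $i\notin V_r$, the cells are unchanged and the averages change by at most 2 in total. Then at most $1/R$ tests change in expectation. If $i\in V_r$, the move is a deletion from one cell and an insertion into another. It affects the moved member and, in expectation, at most 10 other tests. The conditional expectation of $k$ is therefore at most
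$$\sum_{r=0}^{\tau}\Big(\frac1R+11\cdot1_{\{i\in V_r\}}\Big).$$
Both claims follow as before. □

### A2.2 Variation of the Sorted List

In this subsection and the next, the shift $u$ is fixed arbitrarily.

**Proposition 4.** *Every $j$-group $G$ satisfies $\mathbb E\operatorname{var}\Phi_j(G)=O(W^3qR_j)$.*

*Proof.* (Proposition 4) Let $H$ be a nonempty group that arises in the recursion at level $l$, with window $[a,b)$. Say that a chain *meets* $H$ if it contains a member of $H$. Define the *excess*

$$X(H)=\min\operatorname{var}\big(\gamma(a)\,\Phi_l(H)\,\gamma'(b)\big)-R_l,$$

where the minimum is over chains $\gamma,\gamma'\in\Gamma$ that meet $H$. Since $\operatorname{var}\Phi_j(G)\le R_j+X(G)$, it suffices to bound $\mathbb EX(G)$.

*One step of the recursion.* Let $l\ge1$. Call the $K-1$ points of the level-$(l-1)$ grid in $(a,b)$ the *cuts* of the window. Put $\rho_{\gamma\gamma'}(h)=\|\gamma(h)-\gamma'(h)\|$, and let $\rho_H(h)$ be its maximum over pairs of chains that meet $H$. By the diameter bound, $\rho_H(h)\le18KR_l$ throughout the window.

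Consider the children that carry one symbol. Traverse their lists in order, each between the two endpoints that attain its excess. Cross the empty subwindows along the chain of an adjacent endpoint, and change chains at the left end of each child after the first. This is a walk from a point $\gamma(a)$ to a point $\gamma'(b)$, of length at most

$$R_l+\sum_{H'}X(H')+\sum_{\text{cuts }h}\rho_H(h),$$

where $H'$ runs over these children.

Suppose that $H$ uses $z(H)$ symbols. Joining the walks of consecutive symbols costs at most $18KR_l$ each time. If $z(H)\ge2$, then $H$ has diameter more than $4R_l$ by Proposition 3(a), so $\rho_H(h)>2R_l$ at every cut. In all cases we obtain

$$X(H)\le\sum_{\text{children }H'}X(H')+20K\,z(H)\sum_{\text{cuts }h}\rho_H(h). \tag{4}$$

*Level zero.* Equal sets always stay together, and at most $W$ distinct sets have any one size. The excesses of all the $0$-groups therefore sum to at most $O(WR_j)$.

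*The number of symbols in a window.* Fix a level-$l$ window with $l\ge1$. On each chain, consider the consecutive members of $G$ in this window. Their distances sum to less than $R_l$. Apply Proposition 3(b) at each level, conditionally on the levels above it. A pair at distance $\delta$ is then separated by a symbol at some level $l'\ge l$ with probability
$$\sum_{l'\ge l}O(q\delta/R_{l'})=O(q\delta/R_l).$$
So each chain is broken into $O(q)$ pieces in expectation. Summing over the level-$l$ groups in the window gives $\mathbb E\sum_Hz(H)=O(Wq)$.

*Summing over the cuts.* A point $h$ is a cut at only one level $l(h)$, since it lies in the grid of level $l(h)-1$ and not in that of level $l(h)$. Iterating (4) gives

$$\mathbb EX(G)\le O(WR_j)+O(Wq)\sum_{\gamma,\gamma'\in\Gamma}\ \sum_{h}\rho_{\gamma\gamma'}(h), \tag{5}$$

where $h$ runs over the cuts inside the window of $G$ with $0<\rho_{\gamma\gamma'}(h)\le18KR_{l(h)}$.

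Fix $\gamma,\gamma'$, and interpolate $\rho=\rho_{\gamma\gamma'}$ linearly to a 2-Lipschitz function on $\mathbb R$. To each $h$ in the inner sum, assign the interval $I_h$ with center $h$ and length $\rho(h)/2$. All these intervals lie in one interval of length $O(R_j)$.

If $\theta\in I_h$, then $\rho(h)/2\le\rho(\theta)\le3\rho(h)/2$. Hence $|h-\theta|\le\rho(\theta)/2$, and $h$ lies in a grid of spacing $R_{l(h)-1}\ge\rho(\theta)/(27K^2)$. The grids are nested, so $\theta$ belongs to at most $27K^2+1$ of the intervals. The inner sum in (5) is thus $O(R_j)$, and there are $W^2$ such sums. □

### A2.3 Inserting a Set

**Proposition 5.** *Let $\mathbf a$ and $\mathbf a'$ each be obtained by inserting $k$ entries into a list $\mathbf b$. If all entries are within distance $\Delta$ of one another, then $\|\mathbf a-\mathbf a'\|\le k(\operatorname{var}\mathbf b+2\Delta)$.*

*Proof.* (Proposition 5) At most $2k$ positions hold an inserted entry in one of the lists, and each costs at most $\Delta$. At any other position, bound the distance by the variation of $\mathbf b$ between the two entries. The step from $b_t$ to $b_{t+1}$ can be used only at positions $t+1,\dots,t+k$. □

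Let $\iota_j$ be the supremum, over all $j$-groups $G+x$, of the two quantities

$$\mathbb E\|\Phi_j(G+x)-\Phi_j(G)\,x\|\quad\text{and}\quad\mathbb E\|\Phi_j(G+x)-x\,\Phi_j(G)\|.$$

**Proposition 6.** *We have $\iota_j=O(W^4q^2R_j)$.*

*Proof.* (Proposition 6) Proposition 5 gives $\iota_0=O(W)$.

For $j\ge1$ we make a comparison that will be used again below. Let $G_1,G_2$ be $j$-groups in one window, with a union of diameter $O(R_j)$. Condition on the randomness of level $j$. Let $H$ be a common submultiset whose members receive the same symbols in both groups, and put $k_t=|G_t|-|H|$ for $t=1,2$. Split $H$ by these symbols and by subwindow, apply $\Phi_{j-1}$ to each part, and concatenate the results into a list $\mathbf b$. There are at most $KZ$ parts, so Proposition 4 gives
$$\mathbb E\operatorname{var}\mathbf b=O(ZW^3qR_j).$$

Remove the members of $G_t\setminus H$ from their children one at a time, placing each directly after the sorted remainder of its child. Each removal costs at most $\iota_{j-1}$ in expectation. The result is $\mathbf b$ with $k_t$ entries inserted.

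Suppose that $k_1=k_2$, or that $k_1=k_2+1$ and a member of $G_1$ is attached to an end of the shorter list. By Proposition 5, the conditional expected distance between the two lists is at most

$$(k_1+k_2)\,\iota_{j-1}+O(k_1ZW^3qR_j). \tag{6}$$

Now take $G_1=G+x$ and $G_2=G$. Then $k_1=k+1$ and $k_2=k$, with $k$ as in Proposition 3(c). Taking expectations gives
$$\iota_j\le31\,\iota_{j-1}+O(W^4q^2R_j).$$
Since $R_j=64R_{j-1}$, the claim follows by induction. □

### A2.4 Changing One Element

**Proposition 7.** *Let $F$ be a multiset, and let $x'=x\cup\{i\}$ with $i\notin x$. Then*
$$\mathbb E\|\Phi_J(F+x)-\Phi_J(F+x')\|=O(W^5q^3),$$
*where the expectation includes the shift $u$.*

*Proof.* (Proposition 7) Put $h=|x|$. Call a level $j\ge1$ *active* if some $\gamma\in\Gamma$ satisfies

$$R_j<\|\gamma(h)-x\|\le18KR_j.$$

Declare level 0 active as well. Each chain activates at most two levels, so at most $2W+1$ levels are active.

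Let $j$ be inactive, and let $y$ belong to a $j$-group that contains $x$ or $x'$. If $y$ lies on $\gamma$, then $\|y-\gamma(h)\|\le R_j$, and so $\|\gamma(h)-x\|\le18KR_j$. Inactivity gives $\|\gamma(h)-x\|\le R_j$, and hence $\|y-x\|\le2R_j$. By Proposition 3(a), such a group and all its submultisets use only the symbol $(0,\emptyset)$.

Run the two recursions together. They are *coupled at level $j$* if they have made identical splits above level $j$, with $x$ and $x'$ regarded as the same member. This event depends only on $u$ and on the randomness of the levels above $j$. The runs are coupled at level $J$. They are not coupled at level 0, because $|x|\ne|x'|$.

Let $j\ge1$ be the lowest coupled level, with groups $G+x$ and $G+x'$. The two full lists agree outside the positions occupied by these groups. Let $k$ count the symbols that differ at level $j$.

*Case 1: $k\ge1$.* Then $j$ is active. Apply (6), taking for $H$ the members of $G$ whose symbols agree, so that $k_1=k_2\le2k$. By Propositions 3(d) and 6, the contribution of a fixed level $j$ to the expected distance is

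$$O(q/R_j)\cdot O(W^4q^2R_j)+O(Wq^2/R_j)\cdot O(W^3qR_j)=O(W^4q^3).$$

The sum over the active levels is $O(W^5q^3)$.

*Case 2: $k=0$.* Then $h$ and $h+1$ lie in adjacent level-$(j-1)$ windows. Two adjacent children are $P+x,\,Q$ in one run and $P,\,Q+x'$ in the other, where $P$ and $Q$ may be empty. All other children agree. The distance is at most

$$\|\Phi_{j-1}(P+x)-\Phi_{j-1}(P)\,x\|+1+\|x'\,\Phi_{j-1}(Q)-\Phi_{j-1}(Q+x')\|.$$

The size of $x$ is the last integer of its window. At an inactive level there is only one symbol, so $x$ goes to the last child, and the first term is unchanged when we pass to that child. In the same way, the third term is unchanged when we pass to the first child.

Descend to the highest active level $l\le j-1$. The conditional expected distance is then at most $1+2\iota_l=1+O(W^4q^2R_l)$. This situation requires $h+1$ to lie in the level-$l$ grid, which has probability $1/R_l$. Summing over the active levels $l$ shows that Case 2 contributes $O(W^5q^2)$. □

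*Proof.* (Theorem 2) Condition on the buckets, and consider two padded buckets with the same name. Each lies on $w$ maximal chains. Take an optimal pairing, and transform the first bucket into the second, one set at a time and one element at a time. This takes $M(\mathcal S_v,\mathcal S'_v)$ steps.

At each step, the sets that stay fixed lie on the $2w$ original chains, and both versions of the changing set lie on one more chain. Proposition 7 therefore applies with $W=2w+1$. Sum over the steps and the buckets, and use Proposition 2. □

## Appendix 3: Proofs for Theorems 3 and 4

We use two classical results.

- **Metric differentiation** (Kirchheim [16]). Let $f$ be a Lipschitz map from an open subset of a finite-dimensional Euclidean space to a metric space. At almost every point $z$ there is a seminorm $\|\cdot\|_z$ with $d(f(z+\xi),f(z+\xi'))=\|\xi-\xi'\|_z+o(|\xi|+|\xi'|)$.
- **Norms of negative type** (Bretagnolle, Dacunha-Castelle, and Krivine [5]). A finite-dimensional real normed space whose metric has negative type is linearly isometric to a subspace of $L_1$.

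### A3.1 Parallel Routes

An *edge* is an ordered pair $e=(p,p')$ of distinct points of $X$. Write $|e|$ for its length and $\partial e=\delta_{p'}-\delta_p$. Fix $D\ge1$ and put

$$N=\lceil256D^2\rceil,\qquad\eta=\frac1{16D}.$$

A *bundle* over an edge $(a,b)$ of length $\ell$ consists of $N$ paths from $a$ to $b$, each of length at most $(1+\eta)\ell$, and a set $E$ of their edges such that

$$\Big\|\sum_{e\in E}\varepsilon_e\,\partial e\Big\|_T\ge \frac{N\ell}4\quad\text{for all signs }\varepsilon_e=\pm1. \tag{7}$$

Let $\mathcal B\subset L_1[0,1]$ consist of the finite unions of dyadic intervals, identified with their indicators.

**Proposition 8.** *Every edge of $\mathcal B$ has a bundle with $N$ additional points. Every edge of the Euclidean plane has a bundle with $O(D^5)$ additional points.*

*Proof.* (Proposition 8) In $\mathcal B$, choose dyadic sets $A_1,\dots,A_N\subset a\triangle b$ that are independent, each of probability $1/2$, under the uniform distribution on $a\triangle b$. Put $c_r=a\triangle A_r$. Each $c_r$ is at distance $\ell/2$ from $a$, from $b$, and from every other $c_{r'}$. Take the paths $a,c_r,b$, and let $E$ consist of the edges $(a,c_r)$. The 1-Lipschitz function with $\varphi(a)=0$ and $\varphi(c_r)=\varepsilon_r\ell/4$ proves (7).

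In the plane, let $t$ be the least even integer with $t\ge32DN$. After a similarity, $a=(0,0)$ and $b=(t,0)$. For $1\le r\le N$ take the path
$$a,\ (0,r),\ (1,r),\ \dots,\ (t,r),\ b.$$
Its length is at most $t+2N\le(1+\eta)t$. Let $E$ consist of the $Nt/2$ disjoint edges $((2i,r),(2i+1,r))$. Give $\varphi$ the values $-\varepsilon_e/2$ and $\varepsilon_e/2$ at the start and end of $e$. Distinct lattice points are at least 1 apart, so $\varphi$ is 1-Lipschitz, and (7) follows. □

**Proposition 9.** *Let $\|\cdot\|$ be a norm of negative type on the signed measures of mass zero on the points of a bundle over $e_0$. Suppose that $\|\sigma\|_T\le\|\sigma\|\le D\|\sigma\|_T$ for all $\sigma$. Then some edge $e$ of the bundle satisfies*
$$\frac{\|\partial e\|}{|e|}\ge\frac{\|\partial e_0\|}{|e_0|}+\frac18.$$

*Proof.* (Proposition 9) Let $T$ be a linear isometry into $L_1$. Put $f_e=T\partial e$ and $f_0=T\partial e_0$. Let $S_r$ be the sum of $|f_e|$ along the $r$th path. The functions $f_e$ on a path sum to $f_0$, so $S_r\ge|f_0|$ almost everywhere. For independent uniform signs we have, pointwise,

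$$\mathbb E_\varepsilon\Big|\sum_{e\in E}\varepsilon_ef_e\Big|\le\Big(\sum_{e\in E}f_e^2\Big)^{1/2}\le\Big(\sum_rS_r^2\Big)^{1/2}\le\sqrt N\,|f_0|+\sum_r\big(S_r-|f_0|\big).$$

Put $\ell=|e_0|$ and $\Lambda=\|\partial e_0\|/\ell$. Let $\Lambda'$ be the largest value of $\|\partial e\|/|e|$ on the paths. Integrating and using (7) gives

$$\frac{N\ell}4\le\sqrt N\,\Lambda\ell+N\big((1+\eta)\Lambda'-\Lambda\big)\ell.$$

Since $\Lambda,\Lambda'\le D$, we obtain $\Lambda'-\Lambda\ge\frac14-D/\sqrt N-\eta D\ge\frac18$. □

### A3.2 Following One Movement of Mass

**Proposition 10.** *Suppose that every edge of $X$ has a bundle with at most $p$ additional points. Suppose also that every finite set of measures in $\mathcal P_w(X)$ with rational weights carries a metric $d$ of negative type with $\mathrm{EMD}\le d\le D\cdot\mathrm{EMD}$. If $X$ has at least two points, then $w<2+10Dp$.*

*Proof.* (Proposition 10) Each condition on $d$ is closed and involves finitely many measures. By Tychonoff's theorem there is one such $d$ on all the measures with rational weights. It is Lipschitz with respect to EMD, so it extends to $\mathcal P_w(X)$ with the same properties.

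A *move* on a finite set $A\subset X$ is a pair of probability measures $\mu,\nu$ on $A$ with $\nu-\mu=t\,\partial e$, for some edge $e$ and some $t>0$. When $|A|\le w$, its *ratio* is $d(\mu,\nu)/(t|e|)$, which lies in $[1,D]$.

Take a move on $A$ along $e_0$ with ratio $\Lambda$. Let $A'$ be $A$ together with a bundle over $e_0$, and suppose that $|A'|\le w$. We claim that there is a move on $A'$ with ratio at least $\Lambda+1/10$.

Apply metric differentiation to the identity map from the open simplex of probability measures on $A'$ to $(\mathcal P_w(X),d)$. At a point $z$ of differentiability,

$$\|\sigma-\sigma'\|_z=\lim_{t\downarrow0}\frac{d(z+t\sigma,z+t\sigma')}{t}.$$

Hence $\|\cdot\|_z$ has negative type and lies between $\|\cdot\|_T$ and $D\|\cdot\|_T$.

For a small $\alpha>0$ and a measure $\pi$ in the open simplex, consider the segment from $(1-\alpha)\mu+\alpha\pi$ to $(1-\alpha)\nu+\alpha\pi$. Its endpoints form a move along $e_0$. If $\alpha$ is small enough, this move has ratio at least $\Lambda-1/100$ for every $\pi$. By Fubini's theorem, we can choose $\pi$ so that almost every point of the segment is a point of differentiability.

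The $d$-length of the segment is the integral of its metric derivative, and is at least the distance between its endpoints. So some point $z$ of differentiability satisfies
$$\|\partial e_0\|_z\ge(\Lambda-1/100)\,|e_0|.$$
Proposition 9 now gives an edge $e$ in $A'$ with
$$\|\partial e\|_z\ge(\Lambda-1/100+1/8)\,|e|.$$
For small $t>0$, the move $(z,z+t\,\partial e)$ has ratio at least $\Lambda+1/10$. This proves the claim.

Start with two Dirac masses, a move of ratio at least 1. If $w\ge2+10Dp$, we can apply the claim $\lfloor10D\rfloor$ times. The resulting ratio is at least $1+\lfloor10D\rfloor/10>D$, a contradiction. □

*Proof.* (Theorem 4) For $X=\mathcal B$ we have $p=N\le257D^2$. Proposition 10 gives $w<2572D^3<(14D)^3$. For the plane it gives $w=O(D^6)$.

For the upper bound, recall that the Euclidean plane embeds isometrically in $L_1$. A finite subset of $L_1$ can be approximated arbitrarily well by a rescaled subset of a Hamming cube, and weights can be approximated by rationals. So it suffices to treat multisets of $n$ subsets of $V$ with at most $w$ distinct members.

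Sort each multiset lexicographically by a common random order of $V$. The distance between two sorted lists is at least the cost of an optimal pairing. As in the proof of Theorem 2, it remains to bound the effect of replacing $x$ by $x'=x\cup\{i\}$, now in the presence of at most $2w$ other distinct sets.

Let $y_1,\dots,y_k$ be the distinct sets that lie strictly between $x$ and $x'$ in the order. The list changes by

$$\operatorname{var}(x,y_1,\dots,y_k,x')\le1+2\sum_t\|x-y_t\|.$$

A set $y$ lies strictly between $x$ and $x'$ only if $i$ comes first in $(x\triangle y)\cup\{i\}$. This has probability at most $1/\|x-y\|$. The expected change is therefore at most $1+4w$, and the expected distance between the sorted lists is the required $\ell_1$ metric. □

*Proof.* (Theorem 3) Take a finite set of measures in $\mathcal P_w(\mathcal B)$ whose weights are multiples of $1/n$. Divide $[0,1]$ into $m$ equal dyadic intervals, finely enough that every atom is a union of them. Each measure becomes a multiset of $n$ subsets of an $m$-element set.

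Add a common block of $b$ new elements to every subset. Then add to the $k$th copy of each atom the first $k$ elements of a further block of $n$ new elements. Each measure is now a clustering with distinct clusters that form at most $w$ chains. For any two of these clusterings,

$$|M-nm\cdot\mathrm{EMD}|\le n^2,\qquad 2nb\le s\le2n(b+m+n).$$

Fix $\epsilon>0$. Choose $m$ large, and then $b$ large. By (2), on our finite set,

$$(1-\epsilon)\frac m{2b}\,\mathrm{EMD}\le\mathrm{CE}\le2(1+\epsilon)\frac m{2b}\,\mathrm{EMD}.$$

The hypothesis therefore gives a metric of negative type that approximates EMD on this set within a factor $2D(1+\epsilon)/(1-\epsilon)$. The finite set was arbitrary, so by Propositions 8 and 10 this factor is at least $w^{1/3}/14$. Let $\epsilon\to0$. □
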